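\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\RTC}{\mathrm{RTC}}
\newcommand{\Select}{\mathrm{Select}}
\newcommand{\Sweep}{\mathrm{Sweep}}
\newcommand{\pmin}{p_{\min}}

\begin{document}
\title{Replay-then-Commit: Four Rounds Match the Logarithmic Regret\\ of Any Algorithm in Bandits and Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
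\maketitle

\begin{abstract}
We ask how many rounds of adaptivity optimal logarithmic regret requires. \citet{jin2021double} showed that double explore-then-commit attains the Lai--Robbins constant of two-armed bandits with $O(1)$ rounds in expectation, and this was later extended to linear bandits. We prove that the phenomenon does not depend on the model. One black-box transformation, replay-then-commit (RTC), turns any sequential algorithm into an algorithm with at most four rounds and exactly the same asymptotic regret rate on every instance. The result covers every finite-armed bandit problem, whatever its structure or side observations, and every finite communicating Markov decision process, without resets. Rewards need only be integrable. Each round deploys one stationary policy, and the grid depends only on the horizon. Three rounds do not suffice, even for two Gaussian arms. If the deployed policies must also be deterministic, then $3SA+1$ rounds suffice for $S$ states and $A$ actions, and more than $S(A-1)$ are necessary. To our knowledge, this gives the first asymptotically optimal algorithms for average-reward reinforcement learning whose number of policy updates does not grow with the horizon. The main tool is a stopping rule that uses no likelihood: commit once the data suffice to simulate about $\log T/\log H$ runs of the given algorithm at a very short horizon $H$.
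\end{abstract}

\section{Introduction}
An agent acts for $T$ steps in an unknown environment with finitely many states and actions. At step $t$ it occupies a state $S_t\in\cS$, with $S_1=s_0$ fixed, and chooses an action $A_t\in\cA_{S_t}$. Write $Z_t=(S_t,A_t)$, let $\cZ$ be the set of state--action pairs, and let $K=|\cZ|$. The agent then receives a fresh observation drawn from a law $\nu_{Z_t}$. The observation lies in an arbitrary measurable space and includes the reward $r_t$ and the next state $S_{t+1}$. We call $\nu=(\nu_z)_{z\in\cZ}$ an \emph{instance} if the rewards are integrable and the process is \emph{communicating}, which means that every state can be reached from every other with positive probability under some policy.

With one state, this is a $K$-armed bandit with arbitrary side observations. That case already contains structured bandits and tabular episodic reinforcement learning, where an arm is a policy and an observation is a trajectory. With several states, it is an average-reward Markov decision process (MDP), which cannot be reset.

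An \emph{algorithm} $\pi=(\pi_T)_{T\ge1}$ consists of one randomized, history-dependent policy for each horizon. If $g^*$ is the optimal long-run average reward of $\nu$, the regret and the \emph{asymptotic regret rate} of $\pi$ are
\begin{equation}\label{eq:regret}
R^\pi_\nu(T)=Tg^*-\EE_\nu\bigg[\sum_{t=1}^T r_t\bigg],\qquad
\rho^\pi(\nu)=\limsup_{T\to\infty}\frac{R^\pi_\nu(T)}{\log T}.
\end{equation}
An algorithm is \emph{consistent} on a class of instances if its regret is at most $T^{o(1)}$ on each of them. For many classes, the smallest rate of a consistent algorithm is known and is attained \citep{lai1985,burnetas1997,graves1997,lattimore2017,dong2023,boone2025}. An algorithm that attains it is \emph{asymptotically optimal}.

Such algorithms may revise their behavior after every observation, which is impractical when outcomes are delayed or policy updates are costly. An \emph{$M$-round} policy instead splits time into at most $M$ consecutive rounds. At the start of a round, it fixes the length of the round and a rule that gives the action from the time, the current state and a random seed. The observations are released when the round ends. A round is \emph{stationary} if its actions are drawn from fixed distributions $\sigma(\cdot\mid s)$.

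\citet{garivier2016} proved that uniform exploration followed by a single commitment loses a factor of two in the rate on two Gaussian arms. \citet{jin2021double} removed this loss with their double explore-then-commit (DETC) strategy, whose batched form needs $O(1)$ rounds in expectation. \citet{ren2024} obtained three rounds in expectation for linear bandits. Both constructions estimate the parameters of a specific model, compute its optimal allocation, and apply a test designed for it. In richer models the optimal allocation can be discontinuous in the instance, and in an MDP the agent must also travel to the pairs it wants to sample. One might therefore expect the number of rounds to grow with the complexity of the problem.
\begin{center}
\emph{Is there a number of rounds that suffices in every model\\ to match the regret rate of every sequential algorithm?}
\end{center}
We show that there is, and that the smallest such number is four.

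\subsection{Our Contributions}
Our main result (Theorem~\ref{thm:main}) is a transformation $\pi\mapsto\RTC(\pi)$ such that $\RTC(\pi)$ uses four stationary rounds and
\[
\rho^{\RTC(\pi)}(\nu)=\rho^\pi(\nu)\qquad\text{for every algorithm $\pi$ and every instance $\nu$.}
\]
The transformation also preserves consistency. It is given no model class, and it uses $\pi$ only by running it at horizon $\lfloor(\log T)^{1/9}\rfloor$. We do not assume a unique optimal action, any continuity of an optimal allocation, or any moment of the rewards beyond the first. Hence every asymptotic optimality theorem for these problems also holds with four rounds.

In reinforcement learning, adaptivity is often measured by the number of \emph{deterministic} policies deployed. We show that $3K+1$ deterministic stationary policies suffice for the same guarantee (Theorem~\ref{thm:det}).

Finally, Theorem~\ref{thm:lower} shows that these results are tight. Four rounds cannot be reduced to three, the linear dependence on $K$ for deterministic policies is necessary, and the communicating assumption cannot be dropped.

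All our guarantees concern a fixed instance as $T\to\infty$. We make no minimax claim.

\vspace{1ex}
\noindent\textbf{Notation} The mean reward of a pair $z$ is $\mu_z$, and its transition law is $P(\cdot\mid z)$. The smallest positive transition probability is $\pmin$. The number of visits to $z$ in the first $T$ steps is $N_z(T)$. For $x\in[0,\infty)^{\cZ}$ we put $|x|=\sum_z x_z$. The \emph{uniform policy} picks an available action uniformly at random.

\section{Related Work}
Asymptotically optimal algorithms are known for parametric bandits \citep{lai1985}, bounded rewards \citep{honda2015}, linear and other structured bandits \citep{lattimore2017,combes2017}, and general finite decision problems under regularity conditions \citep{dong2023}. For MDPs they were obtained under recurrence assumptions by \citet{burnetas1997} and \citet{graves1997}. \citet{boonemaillard2025} proved the lower bound for communicating MDPs, and \citet{boone2025} matched it.

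The results closest to ours are those of \citet{jin2021double} and \citet{ren2024}. The latter also show that three rounds are necessary in expectation. The algorithms of \citet{lattimore2017} and \citet{dong2023} follow the same plan of estimating, testing and committing, and they fall back on a sequential algorithm if the test fails. In hypothesis testing, a similar plan appears in \citet{lorden1983}. We adopt this plan, together with the fixed-length fallback in the $K$-armed algorithm of \citet{jin2021double}. Our contribution is that the allocation and the test can both be extracted from an arbitrary algorithm, with no model, and that this can be done without resets.

Regret bounds that are uniform over instances need a number of rounds that grows with $T$ \citep{perchet2016,gao2019}. Worst-case guarantees with few policy updates in episodic MDPs were studied by \citet{bai2019}, \citet{qiao2022} and \citet{zhang2022}. In the average-reward setting, UCRL2 has logarithmic regret with $O(K\log T)$ updates \citep{jaksch2010}, without a guarantee on the optimal constant.

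Feeding stored observations to a simulated learner is an established device for delayed feedback \citep{joulani2013} and offline evaluation \citep{mandel2016}. For identification problems, \citet{degenne2026} prove that adaptive sampling cannot gather evidence faster than the best fixed block design. They also rerun an algorithm on a table of observations. In our use of replay, the event that the stored data do not run out is itself the statistical test.

\section{Replay-then-Commit Strategies}
Throughout the paper we use the parameters
\begin{equation}\label{eq:param}
\begin{gathered}
L=\log T,\qquad H=\lfloor L^{1/9}\rfloor,\qquad \epsilon=(\log H)^{-1/2},\qquad
m=\bigg\lceil\frac{(1+\epsilon)L}{\log H}\bigg\rceil,\\
n=\lceil(1+\epsilon)mH\rceil,\qquad b=\lfloor H^{1/4}\rfloor,\qquad k=mb^2 .
\end{gathered}
\end{equation}
For the finitely many horizons with $H<2$, our algorithms play one arbitrary deterministic stationary policy.

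A \emph{data set} $D$ stores, for each pair $z$, the ordered list of observations that followed $z$. To \emph{replay} a number of runs on $D$, we simulate them one after another, each from $s_0$ and with a fresh seed. When a run plays $z$, it receives the first unused observation in the list of $z$. The replay \emph{stalls} if there is none, and it \emph{completes} if all runs finish without stalling. A replay involves no interaction with the environment.

\subsection{Warm-Up: $K$-Armed Bandits}
We first explain the idea informally for one state. Suppose that $\pi$ has rate $\rho$, so that a run of $\pi_H$ has regret about $\rho\log H$. Then $m\approx\log T/\log H$ independent runs have total regret about $\rho\log T$, which is our budget.

These runs also carry enough evidence. By Markov's inequality, a run spends almost all of its time on suboptimal arms with probability $O(\log H/H)$. The probability that almost all $m$ runs do so is therefore about $H^{-m}\approx1/T$, which is the confidence needed to commit.

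Finally, the runs need no adaptivity. By the law of large numbers, together they pull arm $z$ about $m\,\EE[N_z(H)]$ times. A short pilot can estimate these expectations, and all the observations can then be collected in one round. The pilot may be wrong with probability far above $1/T$, so we check it by replaying the $m$ runs. If the replay completes, the runs must have spent almost all of their time on the heavily sampled arms. One of those arms is then optimal with the required confidence, and we have enough observations to find it.

Since $\pi_H$ mostly pulls optimal arms, the second round pulls them $\omega(\log T)$ times and pulls each other arm $O(\log T)$ times. These two kinds of pulls correspond to the first commitment and the second exploration of DETC.

\subsection{Replay-then-Commit for Communicating MDPs}\label{sec:alg}
With several states, we cannot request observations of a pair directly, and we must commit to a policy. Two more definitions handle these points.

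A \emph{tour} starts at $s_0$ and follows $\pi_H$ for $H$ steps. It then follows the uniform policy until every pair has been played in this second part and the state is again $s_0$. Because a tour is a closed walk, its expected visit counts form an invariant measure, which one stationary policy can reproduce.

A \emph{class} of a transition kernel is a nonempty set $F$ of pairs with distinct states, such that transitions from $F$ stay in the set $\cS_F$ of these states and form an irreducible chain on it. We write $q_F$ for its stationary law, viewed as a measure on pairs. The policy $\sigma_F$ plays the actions of $F$ on $\cS_F$ and is uniform elsewhere.

The procedure $\Select(D)$ chooses a class from data. Let $U(D)$ be the set of pairs with at least $k$ observations in $D$. For $z\in U(D)$, use the first $k$ observations to compute the empirical transition law $\hat P(\cdot\mid z)$. Split the same $k$ rewards into $mb$ groups of size $b$, and let $\hat\mu_z$ be a median of the group averages. Among the classes $F\subseteq U(D)$ of $\hat P$, with stationary laws $\hat q_F$, return one that maximizes $\sum_z\hat q_F(z)\hat\mu_z$. If there is no such class, return $\emptyset$.

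\begin{algorithm}[t]
\caption{Replay-then-Commit, $\RTC(\pi)$}\label{alg:rtc}
\KwIn{$T$ and an algorithm $\pi$. The parameters are given in \eqref{eq:param}.}
\emph{Stage I: Explore uniformly}\\
Deploy the uniform policy for $H^8$ steps and collect $D_1$\;
Replay $H^6$ tours on $D_1$\;
\eIf{the replay completes}{
$\hat x_z\leftarrow$ average number of visits to $z$ per tour, \quad $\hat\sigma(a\mid s)\leftarrow\hat x_{s,a}/\sum_{a'}\hat x_{s,a'}$\;
}{$\hat\sigma\leftarrow$ the uniform policy\;}
\hrulefill\\
\emph{Stage II: Imitate the visit frequencies of the tours}\\
Deploy $\hat\sigma$ for $n$ steps and collect $D_2$\;
Replay $m$ runs of $\pi_H$ on $D_2$. The \emph{test passes} if this replay completes\;
\hrulefill\\
\emph{Stage III: Commit early or explore again}\\
\eIf{the test passes}{$F\leftarrow\Select(D_2)$, and deploy $\sigma_F$ for $n$ steps\;}
{Deploy the uniform policy for $n$ steps, collect $D_3$, and set $F\leftarrow\Select(D_3)$\;}
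\hrulefill\\
\emph{Stage IV: Commit}\\
Deploy $\sigma_F$ until time $T$\;
\end{algorithm}

Algorithm~\ref{alg:rtc} gives the full strategy. Each stage is one stationary round, and the last update occurs by time $O((\log T)^{10/9})$.

\begin{theorem}\label{thm:main}
For every algorithm $\pi$, the algorithm $\RTC(\pi)$ uses four stationary rounds on a grid that depends only on $T$. For every instance $\nu$, the following statements hold.
\begin{enumerate}
\item[(i)] $\rho^{\RTC(\pi)}(\nu)=\rho^\pi(\nu)$. If this rate is finite, then
\[
\lim_{T\to\infty}\bigg(\frac{R_\nu^{\RTC(\pi)}(T)}{\log T}-\frac{R_\nu^\pi(H)}{\log H}\bigg)=0 .
\]
\item[(ii)] If $R^\pi_\nu(T)\le T^{\alpha+o(1)}$ for some $\alpha\in[0,1]$, then $R^{\RTC(\pi)}_\nu(T)\le T^{\alpha+o(1)}$.
\item[(iii)] The test passes with probability $1-O(H^{-2})$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}. When the test passes, the last two stages deploy the same policy and can be merged. The expected number of rounds then tends to three, which matches the lower bound of \citet{ren2024}.

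\begin{corollary}\label{cor}
Let $\cE$ be any set of instances on the same states, actions and observation space, and let $c:\cE\to[0,\infty]$. If some algorithm is consistent on $\cE$ and has rate at most $c(\nu)$ at every $\nu\in\cE$, then so does an algorithm with four stationary rounds.
\end{corollary}

This follows from parts (i) and (ii). Taking $\pi$ to be the algorithm of \citet{honda2015}, \citet{lattimore2017} or \citet{dong2023} gives asymptotic optimality in four rounds for bounded rewards, linear bandits or tabular episodic MDPs. Taking the algorithm of \citet{boone2025} gives it for communicating MDPs. In each case the only assumptions are those of the cited paper. The number of rounds does not depend on the number of states, the diameter or the episode length.

\section{Replay-then-Commit with Deterministic Policies}\label{sec:det}
Algorithm~\ref{alg:rtc} deploys randomized policies. We now replace each stage by a short sequence of deterministic stationary policies.

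The \emph{observed graph} is the directed graph on $\cS$ of all transitions seen so far. A deterministic policy \emph{steers to} $V\subseteq\cS$ if, at each state outside $V$, it plays an action that has been seen to lead to a state closer to $V$ in this graph. It plays arbitrarily where no such action exists. Let $d_F$ be a deterministic policy that plays the actions of $F$ on $\cS_F$ and steers to $\cS_F$.

Uniform exploration is replaced by a routine in the style of \citet{kearns2002}. The routine $\Sweep(j,\ell)$ runs at most $K$ rounds of $\ell$ steps each. At the start of a round, call a pair \emph{unknown} if it has fewer than $j$ observations from this sweep. Stop if no pair is unknown. Otherwise let $V$ be the set of states that have an unknown pair, and deploy a deterministic policy that plays an unknown pair at each state of $V$ and steers to $V$.

For Stage II, suppose that the replay of the tours completes. Let $\hat x_{z,s'}$ be the average number of transitions from $z$ to $s'$ per tour, and put $\tilde P(s'\mid z)=\hat x_{z,s'}/\hat x_z$. We show in Appendix~\ref{app:det} that there are $J\le K$ classes $F_1,\dots,F_J$ of $\tilde P$, with stationary laws $\tilde q_{F_i}$, such that
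\begin{equation}\label{eq:mixture}
\frac{\hat x}{|\hat x|}=\sum_{i=1}^J w_i\,\tilde q_{F_i},\qquad w_i>0,\qquad\sum_{i=1}^Jw_i=1 .
\end{equation}

\begin{algorithm}[t]
\caption{Replay-then-Commit with Deterministic Policies}\label{alg:det}
\KwIn{$T$ and an algorithm $\pi$. The parameters are given in \eqref{eq:param}.}
\emph{Stage I:} Run $\Sweep(2H^7,H^8)$ and collect $D_1$. Replay $H^6$ tours on $D_1$. If this replay stalls, declare the test failed and go to Stage III\;
\emph{Stage II:} For $i=1,\dots,J$, deploy $d_{F_i}$ for $\lceil w_in\rceil$ steps. Let $D_2$ hold all data from this stage. The test passes if the replay of $m$ runs of $\pi_H$ on $D_2$ completes\;
\emph{Stage III:} If the test passes, set $F\leftarrow\Select(D_2)$. Otherwise run $\Sweep(k,n)$, collect $D_3$, and set $F\leftarrow\Select(D_3)$\;
\emph{Stage IV:} Deploy $d_F$ until time $T$\;
\end{algorithm}

\begin{theorem}\label{thm:det}
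For every algorithm $\pi$, Algorithm~\ref{alg:det} uses at most $3K+1$ rounds, each of which deploys a deterministic stationary policy. It satisfies statements (i)--(iii) of Theorem~\ref{thm:main} on every instance.
\end{theorem}

We prove Theorem~\ref{thm:det} in Appendix~\ref{app:det}. In comparison with the $O(K\log T)$ updates of UCRL2, the factor $\log T$ disappears, and the rate is optimal whenever that of $\pi$ is.

\section{Lower Bounds on the Round Complexity}
The next theorem shows how far the preceding results can be improved. It allows randomized algorithms and data-dependent grids.

\begin{theorem}\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(i)] No three-round algorithm has a finite rate on every two-armed bandit with unit-variance Gaussian rewards.
\item[(ii)] For all $S\ge1$ and $A\ge2$, there is a finite set of instances with $S$ states and $A$ actions per state with the following properties. A sequential algorithm has bounded regret on all of them. Every algorithm with at most $S(A-1)$ deterministic stationary rounds has $\limsup_TR_\nu(T)/T>0$ on one of them.
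\item[(iii)] For every $M$, there is a finite set of non-communicating environments with the following properties, where $g^*$ in \eqref{eq:regret} is the optimal average reward from $s_0$. A sequential algorithm has bounded regret on all of them. Every $M$-round algorithm has $\limsup_TR_\nu(T)/T>0$ on one of them.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}. Since sequential algorithms have finite rates on all Gaussian bandits, part (i) shows that the number four in Corollary~\ref{cor} is optimal. Part (ii) shows that $3K+1$ is optimal within a factor of six. It uses the usual combination lock, and bounds of this kind for episodic problems appear in \citet{bai2019} and \citet{qiao2022}.

\section{Conclusion}
In finite bandit problems and communicating MDPs, four rounds achieve every logarithmic regret rate that full adaptivity achieves, and three do not. The reason is that a long run of an algorithm can be replaced by many short runs, whose total demand for data is predictable.

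The generality has a cost in the lower-order terms. Our bound has relative slack of order $(\log\log T)^{-1/2}$, and the parameters in \eqref{eq:param} are not meant for practical horizons. We leave open how fast a black-box reduction can converge, and what the exact number of deterministic policies is.

\appendix
\section{Proof of the Regret Bound of Algorithm~\ref{alg:rtc}}\label{app:main}
Fix $\nu$ and $\pi$. The letters $c,C$ denote positive constants that depend only on $\nu$ and may change from line to line. All estimates are for sufficiently large $T$. From \eqref{eq:param},
\begin{equation}\label{eq:sizes}
n\ge L\ge H^9,\qquad m\ge H^8,\qquad k\le m\sqrt H\le n/\sqrt H,\qquad mb/L\to\infty .
\end{equation}

\noindent\textbf{Gaps.} A finite communicating MDP has a solution $h:\cS\to\mathbb R$ of the optimality equation \citep[Chapters 8 and 9]{puterman1994}. That is, the gaps
\[
\Delta_{s,a}=g^*+h(s)-\mu_{s,a}-\sum_{s'}P(s'\mid s,a)h(s')
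\]
are nonnegative, and each state has an action of gap zero. Define the pseudo-regret of an algorithm as $\bar R(T)=\sum_z\Delta_z\EE[N_z(T)]$. Telescoping $h$ along the trajectory gives
\begin{equation}\label{eq:pseudo}
|R_\nu(T)-\bar R(T)|\le\max h-\min h .
\end{equation}
Let $y_z$ be the expected number of visits to $z$ in a run of $\pi_H$, and put $\bar R_H=\sum_z\Delta_zy_z$.

For a class $F$ of $P$, stationarity gives $\sum_zq_F(z)\mu_z=g^*-\sum_zq_F(z)\Delta_z$. We call $F$ \emph{optimal} if this average reward equals $g^*$, or equivalently if all pairs in $F$ have gap zero. A set of pairs is \emph{adequate} if it contains an optimal class. The set $\cZ$ is adequate: choose a zero-gap action at each state and take a recurrent class of the resulting chain.

\vspace{1ex}
\noindent\textbf{Tables.} For each $j\in\{1,2,3\}$, take an independent infinite table whose row $z$ holds independent draws from $\nu_z$. While $D_j$ is collected, the $i$-th visit to $z$ receives the $i$-th entry in row $z$ of table $j$. All other steps use separate randomness. This construction does not change the law of the process, and each list in $D_j$ is an initial segment of a row.

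The \emph{ideal replay} uses the same seeds as the actual replay but reads from the whole table. Given its own past, each entry that it reads is a fresh draw. Its runs are therefore independent, and each has the law of a run in the true environment. The actual replay completes if and only if, for every $z$, the ideal replay reads no more entries of row $z$ than $D_j$ contains. In that case the two replays agree. We never assume that the ideal replay is independent of $D_j$.

We use five lemmas, which are proved in Appendix~\ref{app:lemmas}. The first three are standard facts about random processes.

\begin{lemma}\label{lem:block}
Suppose that certain steps of a process are marked and that, given any history, one of the next $\ell$ steps is marked with probability at least $p$. Let $\gamma=p^2/(4\ell)$. For $t\ge\ell$, the first $t$ steps contain at least $\gamma t$ marked steps with probability at least $1-e^{-\gamma t}$.
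\end{lemma}

\begin{lemma}[cf.\ \citealp{ocinneide1993}]\label{lem:tree}
Let $Q,Q'$ be irreducible stochastic matrices on at most $K$ points, with stationary laws $q,q'$. If $e^{-\eta}Q\le Q'\le e^\eta Q$ entrywise, then $e^{-2K\eta}q\le q'\le e^{2K\eta}q$ entrywise.
\end{lemma}

\begin{lemma}\label{lem:visits}
Let $Q$ be an irreducible stochastic matrix on $\cZ$ with stationary law $q$, and let $\phi$ be the smallest positive value of $q(z)Q(z,z')$. From any initial law,
\[
\EE\bigg[\bigg(\frac{N_z(t)}{t\,q(z)}-1\bigg)^2\bigg]\le\frac{4K^2}{t\phi^2}\qquad\text{for all $z\in\cZ$ and $t\ge1$.}
\]
\end{lemma}

The next lemma converts the regret of $\pi_H$ into evidence.

\begin{lemma}\label{lem:escape}
There is a constant $C_0$, depending only on $\nu$, such that the following holds for all large $H$. If $U\subseteq\cZ$ is not adequate, then a run of $\pi_H$ spends at most $H^{3/4}$ steps outside $U$ with probability at most
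\[
p_H:=C_0(\bar R_H+1)/H .
\]
\end{lemma}

\begin{lemma}\label{lem:select}
For $j\in\{2,3\}$ and all large $T$, table $j$ has the following property with probability at least $1-T^{-2}$. For every data set $D$ made of initial segments of its rows, if $U(D)$ is adequate, then $\Select(D)$ is an optimal class of $P$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under the uniform policy, any given pair is played within $|\cS|$ steps with probability at least $(\pmin/K)^{|\cS|}$, from any state. By Lemma~\ref{lem:block}, for $t\ge|\cS|$,
\begin{equation}\label{eq:uniform}
\PP(\text{$t$ uniform steps visit every pair at least $ct$ times})\ge1-Ke^{-ct}.
\end{equation}
We first show that the test is likely to pass, and then bound the regret.

\vspace{1ex}
\noindent\textbf{The tours.} Let $\tau$ be the length of a tour. From any state there is a path of bounded length and positive probability that plays every pair and ends at $s_0$. Thus $\tau-H$ has a geometric tail with constants that depend only on $\nu$. In particular, $\EE[\tau]\le H+C$ and $\EE[\tau^2]\le CH^2$. Let $x_z$ be the expected number of visits to $z$ in a tour. Then
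\begin{equation}\label{eq:x}
\max\{1,y_z\}\le x_z\le y_z+C,\qquad H\le|x|\le H+C .
\end{equation}
The event $\{t\le\tau,\,Z_t=z\}$ is determined before observation $t$ is drawn. Hence the expected number of transitions from $z$ to $s'$ in a tour is $x_zP(s'\mid z)$. A tour leaves each state as often as it enters it, so
\begin{equation}\label{eq:flow}
\sum_ax_{s',a}=\sum_zx_zP(s'\mid z)\qquad\text{for all }s'\in\cS .
\end{equation}

Let $\hat x_{z,s'}$ be the average number of transitions from $z$ to $s'$ over the $H^6$ tours of the ideal replay, and let $\hat x_z=\sum_{s'}\hat x_{z,s'}$. Define $E_1$ as the event that $D_1$ holds at least $2H^7$ observations of each pair and that
\begin{equation}\label{eq:pilot}
|\hat x_{z,s'}-x_zP(s'\mid z)|\le x_zP(s'\mid z)/H\qquad\text{for all }z,s'.
\end{equation}
If $P(s'\mid z)=0$, this inequality holds almost surely. Otherwise $x_zP(s'\mid z)\ge\pmin$, and by Chebyshev's inequality it fails with probability at most $CH^2\cdot H^2/H^6$. Combining this with \eqref{eq:uniform} for $t=H^8$ gives $\PP(E_1^c)\le C/H^2$. On $E_1$, the ideal replay reads at most $H^6(1+1/H)(H+C)\le2H^7$ entries of each row. The actual replay therefore completes and returns this $\hat x$.

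\vspace{1ex}
\noindent\textbf{The supply of data in Stage II.} Put $\sigma(a\mid s)=x_{s,a}/\sum_{a'}x_{s,a'}$, and define a chain on pairs by
\[
Q\big(z,(s',a')\big)=P(s'\mid z)\,\sigma(a'\mid s').
\]
It is irreducible because $\sigma$ is positive and $\nu$ is communicating. By \eqref{eq:flow}, its stationary law is $x/|x|$. Define $\hat Q$ from $\hat\sigma$ in the same way, with the true kernel $P$, and let $\hat q$ be its stationary law.

On $E_1$ we have $|\hat x_z/x_z-1|\le1/H$, so $e^{-3/H}Q\le\hat Q\le e^{3/H}Q$. Lemma~\ref{lem:tree} and \eqref{eq:x} give
\[
\hat q(z)=\big(1+O(1/H)\big)\,x_z/H .
\]
Thus all $\hat q(z)$ and all positive entries of $\hat Q$ are at least $c/H$, and the quantity $\phi$ of Lemma~\ref{lem:visits} is at least $c/H^2$.

Given Stage I, the pairs played in Stage II form a Markov chain with matrix $\hat Q$. Let $n_z$ be the number of observations of $z$ in $D_2$. Conditionally on $E_1$, Lemma~\ref{lem:visits} and Markov's inequality show that $|n_z/(n\hat q(z))-1|>1/H$ has probability at most $CH^6/n\le C/H^3$. So there is an event $E_2\subseteq E_1$ with $\PP(E_2^c)\le C/H^2$ on which
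\begin{equation}\label{eq:supply}
n_z=\big(1+O(1/H)\big)(1+\epsilon)\,m\,x_z\qquad\text{for all }z.
\end{equation}

\noindent\textbf{The demand for data in Stage II.} Let $W_z$ be the number of entries of row $z$ read by the ideal replay of $m$ runs on table $2$. It is a sum of $m$ independent variables in $[0,H]$, each with mean $y_z\le x_z$. Since $x_z\ge1$, Chebyshev's inequality gives
\[
\PP\big(W_z>(1+1/H)mx_z\big)\le H^4/m\le H^{-4}.
\]
Let $E$ be the event that $E_2$ holds and $W_z\le(1+1/H)mx_z$ for all $z$. Then $\PP(E^c)\le C/H^2$. Since $\epsilon H\to\infty$, \eqref{eq:supply} shows that $W_z\le n_z$ for all $z$ on $E$. The test therefore passes on $E$, which proves (iii).

\vspace{1ex}
Now write the pseudo-regret of $\RTC(\pi)$ as
\[
\bar R(T)=I_1+I_2+I_3,
\]
where $I_1$ comes from Stage I, $I_2$ from the steps that collect $D_2$ and $D_3$, and $I_3$ from the steps that deploy $\sigma_F$.

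\vspace{1ex}
\noindent\textbf{Bounding term $I_1$:} Stage I has $H^8$ steps, so $I_1\le CH^8\le CL/H$.

\vspace{1ex}
\noindent\textbf{Bounding term $I_2$:} On $E$, the set $D_3$ is not collected, and the gaps of the steps in question sum to $\sum_z\Delta_zn_z$. Outside $E$ they sum to at most $Cn$, and $Cn\,\PP(E^c)\le CL/H$. By \eqref{eq:x}, we have $\bar R_H\le\sum_z\Delta_zx_z\le\bar R_H+C$. Hence \eqref{eq:supply} gives
\begin{equation}\label{eq:I2}
(1-C/H)\,\bar R_H\,\frac{L}{\log H}\le I_2\le(1+3\epsilon)(\bar R_H+C)\frac{L}{\log H}.
\end{equation}

\noindent\textbf{Bounding term $I_3$:} Suppose that $F$ is an optimal class. From any state, $\sigma_F$ reaches $\cS_F$ in expected time at most $C$, and afterwards it plays only pairs of gap zero. Therefore
\begin{equation}\label{eq:I3}
I_3\le C+CT\,\PP(\text{$F$ is not an optimal class}).
\end{equation}
We bound this probability without using $E$.

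Fix a set $U$ that is not adequate, and suppose that the test passes with $U(D_2)=U$. Then $W_z\le n_z<k$ for every $z\notin U$. So the $m$ ideal runs together spend at most $Kk\le Km\sqrt H$ steps outside $U$. Put $\delta=KH^{-1/4}$. At most $\delta m$ of the runs spend more than $H^{3/4}$ steps outside $U$. Hence at least $(1-\delta)m$ of them satisfy the event in Lemma~\ref{lem:escape}.

This last statement concerns only the ideal runs, which are independent. A union bound over subsets of the runs shows that it has probability at most $2^mp_H^{(1-\delta)m}$. Summing over $U$, we obtain
\begin{equation}\label{eq:sound}
\PP\big(\text{the test passes and $U(D_2)$ is not adequate}\big)\le\beta_T:=2^{K+m}p_H^{(1-\delta)m}.
\end{equation}
This bound holds however $D_2$ was collected.

If the test fails, Stage III is uniform. By \eqref{eq:uniform} and \eqref{eq:sizes}, we then have $U(D_3)=\cZ$ except with probability $Ke^{-cn}\le T^{-2}$, and $\cZ$ is adequate. Applying Lemma~\ref{lem:select} to both tables gives
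\[
\PP(\text{$F$ is not an optimal class})\le\beta_T+3T^{-2}.
\]

\noindent\textbf{Completing the proof:} The three bounds yield
\begin{equation}\label{eq:final}
(1-C/H)\frac{\bar R_H}{\log H}\le\frac{\bar R(T)}{L}\le(1+3\epsilon)\frac{\bar R_H+C}{\log H}+\frac{CT\beta_T}{L}.
\end{equation}
As $T$ grows, $H$ passes through all large integers. The left inequality and \eqref{eq:pseudo} thus give $\rho^{\RTC(\pi)}(\nu)\ge\rho^\pi(\nu)$, which proves (i) when $\rho^\pi(\nu)=\infty$.

If $\rho^\pi(\nu)<\infty$, then $p_H\le(\log H)^2/H$ for large $H$. Both $\delta$ and $\log\log H/\log H$ are $o(\epsilon)$, so
\[
\log\big(2^mp_H^{(1-\delta)m}\big)\le-m\log H\bigg(1-\delta-\frac{2\log\log H+\log2}{\log H}\bigg)\le-(1+\epsilon)\Big(1-\frac\epsilon2\Big)L\le-L .
\]
Hence $T\beta_T\le2^K$, and (i) follows from \eqref{eq:final} and \eqref{eq:pseudo}.

For (ii), we have $p_H\le H^{\alpha-1+o(1)}$, $m\log H=(1+o(1))L$ and $m=o(L)$. Hence $T\beta_T\le T^{\alpha+o(1)}$. Since $\bar R_H\le CH$, the other term in \eqref{eq:final} contributes at most a power of $\log T$ to the regret.
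\end{proof}

\section{Proof of the Regret Bound of Algorithm~\ref{alg:det}}\label{app:det}
We keep the notation and the tables of Appendix~\ref{app:main}. Almost surely, every observed transition has probability at least $\pmin$. This gives the following \emph{steering property}. If every state has a path to $V$ in the observed graph, then from any state a policy that steers to $V$ reaches $V$ within $|\cS|-1$ steps with probability at least $\pmin^{|\cS|}$. The property holds even if some possible transitions have never been observed.

\begin{lemma}\label{lem:sweep}
There are $c,C>0$ such that the following holds whenever $\ell\ge Cj$. With probability at least $1-Ce^{-cj}$, $\Sweep(j,\ell)$ collects at least $j$ observations of every pair and observes every possible transition.
\end{lemma}
\begin{proof}
Except with probability $K|\cS|e^{-\pmin j}$, the first $j$ entries of every row of the table show all possible next states. On this event, at the start of each round, all transitions out of states outside $V$ have been observed. Since $\nu$ is communicating, every state then has an observed path to $V$.

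Whether all these paths exist is determined at the start of the round. Given that they do, the steering property and Lemma~\ref{lem:block} show that the round plays unknown pairs at least $c\ell\ge Kj$ times, except with probability $e^{-c\ell}$. At least one pair then ceases to be unknown. A union bound over the $K$ rounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
\textbf{The decomposition \eqref{eq:mixture}.} Completed tours are closed walks, so $\hat x$ satisfies \eqref{eq:flow} exactly with $\tilde P$ in place of $P$. Let $v\ge0$ be any nonzero solution of these equations. If $v_z>0$ and $\tilde P(s'\mid z)>0$, then $v_{s',a}>0$ for some $a$. Choose one pair in the support of $v$ at each state that has one. These pairs define a Markov chain, and any of its recurrent classes is a class $F$ of $\tilde P$ inside the support of $v$.

Subtracting the largest multiple of $\tilde q_F$ that keeps $v$ nonnegative leaves a solution with strictly smaller support. Starting from $\hat x/|\hat x|$, we reach zero after at most $K$ subtractions. This proves \eqref{eq:mixture}. Each of the first three stages therefore has at most $K$ rounds, and the total is at most $3K+1$.

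\vspace{1ex}
\noindent\textbf{The supply of data in Stage II.} Define $E_1$ as before. With Lemma~\ref{lem:sweep} in place of \eqref{eq:uniform}, we again have $\PP(E_1^c)\le C/H^2$. On $E_1$, \eqref{eq:pilot} gives $e^{-3/H}P\le\tilde P\le e^{3/H}P$. So each $F_i$ is a class of $P$, and $q_{F_i}(z)=(1+O(1/H))\,\tilde q_{F_i}(z)$ by Lemma~\ref{lem:tree}.

A completed tour visits every state and returns to $s_0$, so the observed graph is strongly connected. By the steering property, $F_i$ is the only recurrent class of $d_{F_i}$. For a finite chain with one recurrent class, the Poisson equation has a solution \citep[Chapter 8]{puterman1994}. The martingale decomposition in the proof of Lemma~\ref{lem:visits} then shows that $t\ge1$ steps of $d_{F_i}$, from any state, satisfy
\[
\EE\big[(N_z(t)-t\,q_{F_i}(z))^2\big]\le Ct .
\]
The constant is uniform because there are finitely many deterministic policies. Apply Chebyshev's inequality to each of the $J$ rounds. Conditionally on $E_1$, except with probability $CH^4/n$,
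\[
n_z=\sum_{i=1}^J\lceil w_in\rceil q_{F_i}(z)+O(n/H^2)=\big(1+O(1/H)\big)\,n\,x_z/H\qquad\text{for all }z.
\]
The second equality uses \eqref{eq:mixture}, \eqref{eq:pilot} and \eqref{eq:x}, in particular $x_z\ge1$. This is \eqref{eq:supply}.

\vspace{1ex}
\noindent\textbf{Completing the proof:} The bound on the demand is unchanged, so (iii) holds. The exploration stages are longer by at most a constant factor, so the bounds on $I_1$ and $I_2$ also hold. Inequality \eqref{eq:sound} and Lemma~\ref{lem:select} do not depend on how the data were collected.

If the test passes, then the replay of the tours completed, and the observed graph is strongly connected. If the test fails, Lemma~\ref{lem:sweep} shows that $U(D_3)=\cZ$ and the observed graph is strongly connected, except with probability $Ce^{-ck}\le T^{-2}$. When the graph is strongly connected and $F$ is optimal, the steering property shows that $d_F$ has pseudo-regret at most $C$. Thus $I_3\le C+CT(\beta_T+3T^{-2})$. We obtain \eqref{eq:final} again, and (i) and (ii) follow.
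\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $\PP_\theta$ refer to the instance with arm means $0$ and $\theta$. Suppose that a three-round algorithm has a finite rate for every $\theta$. Let $u_1,u_2$ be the numbers of pulls of arm $2$ in rounds $1$ and $2$. Then $u_1$ depends only on the seed, and $u_2$ depends only on the seed and the first round.

The finite rate at $\theta=-1$ gives $B\ge1$ with $\EE[u_1]\le BL$ for large $T$. Put $\xi=1/(8\sqrt B)$. The finite rate at $\theta=-\xi$ gives $B'\ge B$ with $\EE_{-\xi}[u_2]\le B'L$ for large $T$. Put $\zeta=1/(8\sqrt{B'})\le\xi$. By Markov's inequality, the event
\[
G=\{u_1\le4BL,\ u_2\le4B'L\}
\]
satisfies $\PP_{-\xi}(G)\ge1/2$.

Let $\QQ$ be the law of the seed and the first two rounds when arm $2$ has mean $-\xi$ in round $1$ and mean $0$ in round $2$. Since $G$ is determined before round $2$, we have $\QQ(G)\ge1/2$. The seed and the first two rounds determine all $T$ actions. So for some arm $i$, the event $G_i=G\cap\{N_i(T)\ge T/2\}$ has $\QQ(G_i)\ge1/4$. Choose $\theta\in\{-\zeta,\zeta\}$ so that arm $i$ is suboptimal, and let $\Lambda=d\QQ/d\PP_\theta$.

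For $u$ unit-variance Gaussian observations whose mean is shifted by $d$, the likelihood ratio has second moment $e^{ud^2}$. Integrating over round $2$ and then over round $1$ gives
\[
\EE_\theta[\Lambda^2\mathbf 1_G]\le\exp\big(4BL(2\xi)^2+4B'L\zeta^2\big)=T^{5/16}\le\sqrt T .
\]
By the Cauchy--Schwarz inequality, $1/16\le\QQ(G_i)^2\le\PP_\theta(G_i)\sqrt T$. The regret at $\theta$ is therefore at least $\zeta\sqrt T/32$. One of the two values of $\theta$ occurs for infinitely many $T$, which contradicts its finite rate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
The states are $1,\dots,S$, with $s_0=1$, and an instance is given by a key $\kappa\in\{1,\dots,A\}^S$. In state $i<S$, action $\kappa_i$ leads to $i+1$. In state $S$, action $\kappa_S$ leads to state $1$ and pays $1$. Every other action leads to state $1$, and all other rewards are zero. Each instance is communicating, $g^*=1/S$, and the total reward never exceeds $T/S$. Trying the actions in turn has bounded regret.

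Fix the seed of an algorithm with deterministic stationary rounds, and answer its actions as follows. An action at state $i$ is declared wrong unless the other $A-1$ actions at $i$ have already been declared wrong. These answers agree with at least one key, and a reward requires $S(A-1)$ distinct declarations.

After a new declaration at state $i$, the agent cannot pass state $i$ for the rest of the round. All declarations at earlier states have already been made. So the rest of the round brings neither a new declaration nor a reward. Hence $S(A-1)$ rounds earn no reward.

For a uniformly random key, the total reward is thus zero with probability at least $A^{-S}$. The regret averaged over keys is at least $A^{-S}T/S$, and the claim follows because there are finitely many keys.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Take states $1,\dots,M+1$, with $s_0=1$, and two absorbing states \emph{win} and \emph{lose}. Only \emph{win} pays, with reward $1$ per step. There are two actions, and an environment is given by bits $\kappa_2,\dots,\kappa_{M+1}$. State $1$ always leads to state $2$. In state $i\ge2$, action $\kappa_i$ leads to the next state, which is \emph{win} if $i=M+1$. The other action leads to \emph{lose}. The observation received on entering state $i$ displays $\kappa_i$. A sequential algorithm reads these bits and has regret at most $M+1$.

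Draw the bits uniformly and let $T>M$. With $M$ rounds, some step among $2,\dots,M+1$ does not begin a round. Let $I$ be the first such step. The event $\{I=i\}$, and on this event the state and action at step $i$, depend only on the seed and on $\kappa_2,\dots,\kappa_{i-1}$. So the agent reaches \emph{lose} with probability at least $1/2$, and the average regret is at least $T/2$.
\end{proof}

\section{Proof of Technical Lemmas}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:block}}
The first $t$ steps contain $v=\lfloor t/\ell\rfloor\ge t/(2\ell)$ disjoint blocks of length $\ell$. Given the past, each block contains a marked step with probability at least $p$. By the Azuma--Hoeffding inequality, fewer than $pv/2$ blocks contain one with probability at most $e^{-p^2v/2}\le e^{-\gamma t}$. Finally, $pv/2\ge\gamma t$.\qed

\subsection{Proof of Lemma~\ref{lem:tree}}
By the Markov chain tree theorem \citep{anantharam1989}, $q(z)$ is proportional to the sum, over spanning trees directed toward $z$, of the product of the entries of $Q$ on the edges of the tree. Each tree has fewer than $K$ edges. Replacing $Q$ by $Q'$ therefore changes each such sum, and also the normalizing constant, by a factor between $e^{-K\eta}$ and $e^{K\eta}$.\qed

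\subsection{Proof of Lemma~\ref{lem:visits}}
Let $e(w,z)$ be the expected time to hit $z$ from $w$, with $e(z,z)=0$. The formula for the mean return time reads
\begin{equation}\label{eq:kac}
1/q(z)=1+\sum_wQ(z,w)\,e(w,z).
\end{equation}
Hence $e(w,z)\le1/\phi$ whenever $Q(z,w)>0$. For general $w$ and $z$, take a path from $z$ to $w$ with fewer than $K$ edges, and apply the triangle inequality for hitting times backward along it. This gives $e(w,z)\le K/\phi$.

Fix $z$ and put $f(w)=-q(z)e(w,z)$. Then $f$ solves the Poisson equation
\[
f(w)-(Qf)(w)=\mathbf 1\{w=z\}-q(z).
\]
This follows from the one-step recursion for hitting times when $w\ne z$, and from \eqref{eq:kac} when $w=z$. Summing along the trajectory gives
\[
N_z(t)-t\,q(z)=f(Z_1)-f(Z_{t+1})+\sum_{i=1}^t\big(f(Z_{i+1})-(Qf)(Z_i)\big).
\]
The sum is a martingale, and the range of $f$ has length at most $Kq(z)/\phi$. The $L^2$ norm of the right side is therefore at most $(1+\sqrt t)Kq(z)/\phi\le2\sqrt t\,Kq(z)/\phi$.\qed

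\subsection{Proof of Lemma~\ref{lem:escape}}
Let $U_0$ be the set of pairs in $U$ with gap zero. We claim that every nonempty $V\subseteq\cS$ contains a state $s$ such that no pair $(s,a)\in U_0$ has $P(V\mid s,a)=1$. Otherwise we could choose such a pair at every state of $V$. These pairs would define a Markov chain on $V$, and any of its recurrent classes would be an optimal class inside $U$. This is impossible because $U$ is not adequate.

Start from $V=\cS$ and repeatedly remove the state given by the claim. This orders the states so that every pair of $U_0$ moves to an earlier state with probability at least $\pmin$. In particular, the first state has no pair in $U_0$. By induction along this order, given any history, any policy plays a pair outside $U_0$ within the next $|\cS|$ steps with probability at least $\pmin^{|\cS|}$. By Lemma~\ref{lem:block}, a run of $\pi_H$ spends at least $cH$ steps outside $U_0$, except with probability $e^{-cH}$.

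Suppose that a run spends at least $cH$ steps outside $U_0$ and at most $H^{3/4}$ steps outside $U$. For large $H$, it then plays pairs of positive gap at least $cH/2$ times. This cannot happen if all gaps vanish. Otherwise let $\Delta_{\min}$ be the smallest positive gap. By Markov's inequality, the event has probability at most $2\bar R_H/(cH\Delta_{\min})$. Adding $e^{-cH}\le C/H$ proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:select}}
Define $\hat P(\cdot\mid z)$ and $\hat\mu_z$ for every pair $z$ from the first $k$ entries of row $z$. For any $D$ as in the lemma, these are the estimates that $\Select(D)$ uses on $U(D)$. Fix $\eta\in(0,\pmin)$.

By Hoeffding's inequality, a given entry of $\hat P$ differs from that of $P$ by more than $\eta$ with probability at most $2e^{-2k\eta^2}$. For the rewards we use the usual median-of-means argument. Since $b\to\infty$ and the rewards are integrable, the weak law of large numbers shows that, for large $T$, a group average differs from $\mu_z$ by more than $\eta$ with probability at most $1/4$. If $|\hat\mu_z-\mu_z|>\eta$, at least half of the $mb$ groups do so, which has probability at most $e^{-mb/8}$. By \eqref{eq:sizes}, all estimates are within $\eta$ of their targets with probability at least $1-T^{-2}$ for large $T$.

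On this event, $\hat P$ and $P$ almost surely have the same support and hence the same classes. There are finitely many classes. By Lemma~\ref{lem:tree}, the estimated average reward of each tends to its true value as $\eta\to0$. Choose $\eta$, depending only on $\nu$, so small that every optimal class has a larger estimate than every other class. If $U(D)$ contains an optimal class, then $\Select(D)$ returns one.\qed

\end{document}
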